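\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\up}[1]{x_{\uparrow #1}}
\newcommand{\dn}[1]{x_{\downarrow #1}}
\DeclareMathOperator{\dist}{dist}

\title{Backfire-Proof AI Safety Regulation\\ in Supply Chains with Linear Revenue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A safety floor on a finished AI product can make the product less safe, because upstream developers free-ride on the obligations of downstream firms. We ask which regulations are immune to this effect when the regulator does not know the firms' costs. We study the model of Laufer, Kleinberg and Heidari on an $n$-tier supply tree, with linear revenue, fixed revenue shares, general strictly convex costs, and no exit. A regulation may combine bounded continuous floors with bounded, locally Lipschitz fines or subsidies that depend on safety anywhere along a firm's own supply lines. We obtain two main results. First, a regulation never backfires \emph{if and only if} its floors are fixed requirements on the safety each firm \emph{adds}, and each firm's reward for adding safety is nonnegative and independent of the safety it inherits. In particular, penalties based on finished products can safely be aimed only at the original developer. Second, we find an optimal backfire-proof regulation when marginal harm is convex. It is an explicit liability rule that needs no cost information. Measured by harm avoided relative to zero safety, net of compliance costs, it secures $3/4$ of the optimum with two tiers, $16/25$ with three, and more than $1/4$ at every depth, for any number of specialists. At no depth does another backfire-proof regulation guarantee more.
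\end{abstract}

\section{Introduction}

An AI product usually passes through several firms before it reaches a user. One firm trains a general-purpose model, others adapt it to a sector, and still others build applications. Each can make the product safer, and each would like the others to pay for doing so. A regulator has to decide what each of these firms should answer for.

Laufer, Kleinberg and Heidari \cite{LKH25} showed that an obvious answer can go wrong. In their model a generalist $G$ and a domain specialist $D$ invest in performance and safety, one after the other, and share the revenue. A weak floor on the safety of $D$'s product can \emph{backfire}: $G$ cuts its investment, $D$ is obliged to fill the gap, and the product ends up less safe than with no rule at all. They also showed that suitable floors on both firms can benefit both.

The thresholds in both results are placed just beside the unregulated equilibrium, whose location depends on the firms' costs. A regulator will rarely know those costs, and a statute has to outlast changes in them. Floors are also only one of the available instruments. This leaves a design question open. Among floors, fines, subsidies and liability rules, which can be enacted without any risk of backfiring, and how much can they achieve?

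\textbf{Modeling regulation when costs are unknown.} We answer both parts of the question for supply trees with any number of tiers and domains. As in the theorems of \cite{LKH25}, revenue is linear and is divided in fixed shares. Costs may be any strictly convex, superlinear functions of performance and safety. The regulator measures safety at each handoff. Subject to boundedness and regularity, a firm's floor may be any function of what happened upstream, and its penalty may be any function of safety along its supply lines. Unlike \cite{LKH25}, we assume that firms stay in the market; Section~\ref{sec:abstain} describes what we can prove when they may abstain. We call a regulation \emph{backfire-proof} if there are no costs for which it backfires.

\textbf{First insight: A firm's incentives must not depend on the safety it inherits.} Theorem~\ref{thm:char} characterizes the backfire-proof regulations. Floors must be constant requirements on added safety. Adding safety must never raise a firm's own penalty. And the amount that a firm saves by adding safety may depend on what happens downstream, but not on what happened upstream.

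The theorem excludes many natural remedies. Replacing a floor by a smooth fine does not remove backfiring. Neither does making every firm fully liable for the harm, or asking specialists to match the generalist's effort. No penalty on the generalist, however heavy, repairs a badly formed rule for the specialists. A regulator who looks only at finished products can safely give incentives to the generalist alone (Corollary~\ref{cor:product}).

\textbf{Second insight: One liability rule is worst-case optimal among those that cannot backfire.} Under a backfire-proof regulation, a firm's investment responds to downstream costs but never to upstream costs. The regulator is in effect running an online algorithm that meets the firms in the \emph{reverse} of their order of play. We solve this online problem exactly.

For two tiers the solution is short. Let $H(\beta)$ be the expected harm from a product of safety $\beta$, and let $x_G$ and $x_D$ be the safety added by the two firms. Then
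\[
G\text{ pays } H(x_G+x_D),\qquad D\text{ pays }\tfrac12H(2x_D).
\]
The generalist bears the actual harm. The specialist bears half of the harm that would occur if the generalist had contributed exactly as much as the specialist did. Suppose that marginal harm $-H'$ is convex, as it is for exponential and power-law harm. This rule then secures $3/4$ of the greatest possible net benefit of safety, meaning harm avoided relative to zero safety, less compliance costs. With $n$ tiers the exact guarantee is a constant $\rho_n>1/4$, and no backfire-proof regulation improves on it (Theorem~\ref{thm:opt}). In the quadratic games covered by the backfiring theorem of \cite{LKH25}, and their analogues on trees, the same rule has the best worst-case total welfare of all regulations in our model, backfire-proof or not (Theorem~\ref{thm:welfare}).

\section{Related work}

\textbf{Models of AI regulation.} Our starting point is \cite{LKH25}, which builds on the fine-tuning games of \cite{LKH24}. The two-attribute model and the notions of backfiring and mutualism come from there. That work fixes a quadratic game and finds a floor that backfires in it. We fix an arbitrary regulation and determine whether any game makes it backfire. Later papers study openness rules \cite{Qiu25}, other supply-chain policies \cite{Qian26}, and safety investment under downstream competition \cite{Tsoy26}. In Tsoy's model, where access fees are bargained, a downstream floor does not backfire, so the contractual setting matters. These papers evaluate particular instruments. We know of no earlier characterization of the regulations that avoid backfiring.

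\textbf{Sequential care and liability.} That a first mover can exploit a later mover's willingness to cover a shortfall is the theme of the Samaritan's dilemma \cite{Buchanan75} and of sequential public-good provision \cite{Varian94}. Shavell \cite{Shavell83} studies liability when care is taken in sequence, and Cooter \cite{Cooter85} discusses making every party responsible at the margin. Recent work designs and axiomatizes liability rules for disruptions that spread through networks \cite{GHS24,GHMR26}. The rules in \cite{GHMR26} are characterized by efficient path selection and related axioms, and they divide the total loss in fixed proportions. In our investment game, bounded nonconstant rules of that form backfire as soon as a specialist bears a share.

\textbf{Robust contracts.} We judge a rule by its worst case over unknown technologies, as Carroll \cite{Carroll15} does, and by a ratio to the optimum, as in prior-free procurement \cite{BHM25}. Our proof of necessity uses an effect familiar from multitask agency \cite{HM91}: an incentive on one attribute also moves effort on the other.

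\textbf{Online pricing.} The online problem that arises here is a form of welfare maximization with production costs, introduced by Blum, Gupta, Mansour and Sharma \cite{BGMS11}. Their twice-the-index rule prices each unit as if demand were going to double. Huang and Kim \cite[Theorems 9 and 10]{HK15} prove that, for divisible goods and an unknown number of buyers, this rule is $4$-competitive for concave marginal production costs, and that $4$ is optimal for quadratic costs. The idea of inflating the index, the primal--dual accounting in Appendix~\ref{app:opt}, and the limiting constant $1/4$ belong to these papers. We add the reduction from regulation to this problem, the exact solution for each finite number of tiers, and the extension to trees. The expression $\frac12H(2x)$ also has the form of the smaller of two serial cost shares \cite{MS92}.

\section{A Model of Regulation with Unknown Costs}\label{sec:model}

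\textbf{Players.} The firms are the nodes of a finite rooted tree. The root is the generalist $G$, and each leaf $\ell$ sells a product in its own domain. Every root-to-leaf path contains $n\ge2$ firms. The \emph{height} $k(i)$ of firm $i$ is $1$ at a leaf and $n$ at the root. A firm's ancestors are \emph{upstream} of it and its descendants are \emph{downstream}. We write $L(i)$ for the set of leaves at or below $i$.

\textbf{Technology.} Firm $i$ adds performance $y_i\ge0$ and safety $x_i\ge0$. Put $g_i=(y_i,x_i)$. The attributes $\gamma_\ell=(\alpha_\ell,\beta_\ell)$ of product $\ell$ are the sum of the $g_i$ along its path. The vectors $\up i$ and $\dn i$ list the safety contributions upstream and downstream of $i$.

\textbf{Economic interests.} Product $\ell$ earns $r_\ell^T\gamma_\ell$, where both entries of $r_\ell$ are positive. Firm $i$ receives a share $\delta_i>0$ of the revenue of each product in $L(i)$, and the shares along each path sum to one. Write $r_i=(r_{i,\alpha},r_{i,\beta})=\sum_{\ell\in L(i)}r_\ell$. Firm $i$ pays a cost $\phi_i(g_i)$. The function $\phi_i$ is continuous, nonnegative and strictly convex, with $\phi_i(0)=0$ and $\phi_i(g)/\|g\|\to\infty$ as $\|g\|\to\infty$.

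The tree, revenues and shares are fixed throughout, and the regulator may know them. A \emph{game} is a choice of the cost functions. A game is \emph{interior quadratic} if $\phi_i(g)=g^TC_ig$, where $C_i$ is positive definite and $C_i^{-1}r_\ell$ has positive entries for every $\ell\in L(i)$. For two firms this is the hypothesis of the backfiring theorem in \cite{LKH25}.

\textbf{Regulation.} A regulation gives each firm $i$:
\begin{itemize}
\item a bounded continuous \emph{floor} $\theta_i(\up i)\ge0$, which requires $x_i\ge\theta_i(\up i)$;
\item a bounded, locally Lipschitz \emph{penalty} $P_i(\up i,x_i,\dn i)$, where negative values are subsidies.
\end{itemize}
An action or history is \emph{permitted} if it respects the floors. Requiring the model that $i$ releases to have safety at least $\vartheta_i$, as in \cite{LKH25}, corresponds to the floor $(\vartheta_i-\sum_{j\text{ upstream}}x_j)_+$. We call this a \emph{level floor}.

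\textbf{Gameplay.} The regulation is announced, and the firms then move from the root to the leaves. Costs are common knowledge among the firms. Utilities are
\[
U_i=\delta_i\sum_{\ell\in L(i)}r_\ell^T\gamma_\ell-\phi_i(g_i)-P_i(\up i,x_i,\dn i).
\]
Inherited performance only adds a constant to $U_i$, and other branches do not enter it. Accordingly, an \emph{equilibrium} is a pure subgame perfect equilibrium in which the action of each firm $i$ depends on the history only through $\up i$.

\textbf{Backfiring.} A regulation \emph{backfires} in a game if, in every equilibrium, some product is strictly less safe than it is without regulation. It is \emph{backfire-proof} if it backfires in no game. We ask for a loss in every equilibrium so that our negative results do not rest on tie-breaking. The optimal rule that we construct has a unique equilibrium.

\section{Equilibrium Strategies}

\subsection{Reducing the game to safety choices}

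Let $y_i(x)$ maximize $\delta_ir_i^T(y,x)-\phi_i(y,x)$ over $y\ge0$, and let $u_i(x)$ be the maximum. Let $v_i(x)=r_i^T(y_i(x),x)$. Thus $u_i$ is the firm's private return on its own investment, and $v_i$ is the revenue that the investment creates.

\begin{proposition}\label{prop:solve}
Every game has an equilibrium under every regulation. In equilibrium, firm $i$ chooses $y_i=y_i(x_i)$ and a permitted $x_i$ that maximizes
\begin{equation}\label{eq:reduced}
u_i(x_i)+\delta_i\sum_{j\text{ downstream of }i}v_j(x_j)-P_i(\up i,x_i,\dn i),
\end{equation}
anticipating the downstream responses. Without regulation the equilibrium is unique, and firm $i$ adds $x_i^A=\arg\max u_i$.
\end{proposition}

The proof is in Appendix~\ref{app:solve}. Without regulation, the middle term of \eqref{eq:reduced} is beyond the firm's control. A regulation can give the firm a way to move it.

\subsection{Full liability for every firm can backfire.}

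Take two firms with equal shares, costs $y^2+x^2$, and $r=(1,12)$. Without regulation each adds safety $3$, so $\beta=6$. Now charge \emph{each} firm the whole harm $E=e^{-\beta}$. The specialist responds with $x_D=3+E/2$. The generalist therefore reaches $\beta$ by choosing $x_G=\beta-3-E/2$, and it maximizes $6\beta-x_G^2-E$. For $\beta\ge6$, the derivative of this objective in $\beta$ is
\[
6+E-2x_G(1+E/2)\le 6+E-(6-E)(1+E/2)=-E+E^2/2<0.
\]
So the regulated product has $\beta<6$. The generalist lowers its investment in order to raise the specialist's exposure, and this motive outweighs its own liability.

Suppose that the specialist pays $\frac12e^{-2x_D}$ instead. The first-order conditions become $2x_D=6+e^{-2x_D}$ and $2x_G=6+e^{-\beta}$, and both firms add more than $3$. The next section shows that the difference between these two rules is decisive in general.

\section{A General Characterization}

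\subsection{Backfire-proof incentives ignore inherited safety.}

\begin{theorem}\label{thm:char}
In the model of Section~\ref{sec:model}, a regulation is backfire-proof if and only if there are constants $b_i\ge0$ such that the following hold for every firm $i$.
\begin{enumerate}
\item[(C1)] The floor $\theta_i$ equals $b_i$ after every permitted history.
\item[(C2)] On the set $\{x\ge b\}$, the penalty $P_i$ is nonincreasing in $x_i$.
\item[(C3)] On the set $\{x\ge b\}$, the difference $P_i(\up i,x_i,\dn i)-P_i(\up i,x_i',\dn i)$ does not depend on $\up i$.
\end{enumerate}
Under these conditions every game has an equilibrium with $x_i\ge x_i^A$ for all $i$. If each $P_i$ is also convex in $x_i$, this is the only equilibrium.
\end{theorem}

The proof is in Appendix~\ref{app:char}. Sufficiency follows by backward induction. For necessity, we must turn any violation, however slight, into a game in which safety falls.

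We build costs that hold all but two firms nearly still. The downstream one of the two is made almost indifferent over a short interval, so that a small change in its incentives moves it across that interval. Its performance responds strongly to its safety choice, so the move matters more to the upstream firm than any penalty does. We can choose the sign of this response, and we choose it so that the upstream firm gains by investing less. This is why obligations that rise with upstream safety fail along with obligations that fall. Finally, we make the downstream interval shorter than the upstream retreat, so that total safety goes down.

\subsection{Product-based rules can safely target only the generalist.}

\begin{corollary}\label{cor:product}
Suppose that all floors are level floors and that each $P_i$ depends only on the final safety levels $(\beta_\ell)_{\ell\in L(i)}$. If the regulation is backfire-proof, then in every game every firm other than $G$ invests exactly as it would without regulation.
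\end{corollary}

Conversely, Theorem~\ref{thm:char} allows any floor on $G$ alone, together with any penalty on $G$ that is nonincreasing in final safety. To obtain more effort from specialists without risk of backfiring, the regulator has to measure what they add.

\subsection{Mutualism is compatible with backfire-proofness.}

\begin{proposition}\label{prop:mutual}
In every interior quadratic game, for all small enough $\epsilon>0$, the constant floors $b_i=x_i^A+\epsilon$ with no penalties make every firm strictly better off and every product strictly safer.
\end{proposition}

This is the perturbation used in \cite{LKH25}, written as a requirement on added safety. In this form it does not need their two-sided bound on the cost interactions. Choosing mutually beneficial levels still takes knowledge of costs, but a wrong choice cannot lower safety. The corollary and the proposition are proved in Appendix~\ref{app:char}.

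\section{The Best Backfire-Proof Regulation}

Doing nothing is backfire-proof, so we need a way to rank these regulations. Let product $\ell$ cause expected harm $H_\ell(\beta)=\int_\beta^\infty h_\ell$, which the regulator knows. We say that \emph{marginal harm is convex} if each $h_\ell$ is convex, nonincreasing and integrable on $[0,\infty)$, with a finite right derivative $-\kappa_\ell<0$ at zero. Examples of such $H_\ell$ are $e^{-\beta}$, $(1+\beta)^{-p}$ with $p>0$, and $(1-\beta)_+^2$.

Let $B_\ell(\beta)=H_\ell(0)-H_\ell(\beta)$ be the harm avoided. The \emph{compliance cost} of firm $i$ is the private return that it gives up, $c_i(x)=u_i(x_i^A)-u_i(x)$. The \emph{net benefit of safety} is
\[
N(x)=\sum_\ell B_\ell(\beta_\ell)-\sum_ic_i(x_i),\qquad N^*=\max_{x\ge0}N(x).
\]
Penalties are transfers and are not counted. Harm avoided is measured from zero safety, so $N$ includes the benefit of voluntary investment and is not the gain over no regulation. Revenue effects on other firms are included in Section~\ref{sec:welfare}.

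\subsection{Scaled liability attains the optimal guarantee.}

For each $n$ there are unique numbers $\rho_n\in(\frac14,1]$ and $0=a_0<a_1<\dots<a_n=1$ with
\begin{equation}\label{eq:rec}
2a_{k+1}-a_{k+1}^2=\rho_n+\frac{a_k^2}{\rho_n+a_k^2}\qquad(0\le k<n).
\end{equation}
Lemma~\ref{lem:coef} proves this and shows that $\rho_n=\frac14+(1+o(1))\left(\frac{\pi}{4n}\right)^{2/3}$. The first cases are as follows.
\begin{center}
\begin{tabular}{ccc}
\toprule
$n$ & $\rho_n$ & $a_1,\dots,a_n$\\
\midrule
2 & $3/4$ & $1/2,\ 1$\\
3 & $16/25$ & $2/5,\ 3/5,\ 1$\\
4 & $(1+\sqrt{13})/8$ & $(5-\sqrt{13})/4,\ 1/2,\ (\sqrt{13}-1)/4,\ 1$\\
\bottomrule
\end{tabular}
\end{center}

Let $z_{i\ell}$ be the total safety added along the path from $i$ to $\ell$, including both ends. \emph{Scaled liability} has zero floors and the penalties
\begin{equation}\label{eq:rule}
P_i=\sum_{\ell\in L(i)}a_{k(i)}\,H_\ell\!\left(z_{i\ell}/a_{k(i)}\right).
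\end{equation}
It treats the lowest $k$ tiers as responsible for a fraction $a_k$ of each product. It charges the firm of height $k$ that fraction of the harm which would occur if the upper tiers contributed in proportion. The rule uses no information about costs, revenues or shares.

\begin{theorem}\label{thm:opt}
Consider the model of Section~\ref{sec:model} with $n$ tiers, and fix any harm functions for which marginal harm is convex.
\begin{enumerate}
\item[(a)] Scaled liability is backfire-proof. In every game it has a unique equilibrium, and there $N\ge\rho_nN^*$.
\item[(b)] For every backfire-proof regulation and every $\rho>\rho_n$, there is a game with $N^*>0$ in which every equilibrium has $N<\rho N^*$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:opt}. By Theorem~\ref{thm:char}, the specialists' incentives have to be set without regard to how cheaply upstream firms can supply safety. Weak incentives do badly if only the specialists are capable. Strong incentives waste effort if the generalist could have done the work for less. Equation~\eqref{eq:rec} balances these two errors at every tier. The guarantee depends only on the depth of the tree, and not on the number of domains or the differences between them.

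\subsection{In quadratic games, no regulation guarantees more welfare.}\label{sec:welfare}

Total welfare is $W=\sum_\ell\big(r_\ell^T\gamma_\ell+B_\ell(\beta_\ell)\big)-\sum_i\phi_i(g_i)$. Let $W^*$ be its maximum over all investments in both attributes.

\begin{theorem}\label{thm:welfare}
Suppose that marginal harm is convex, and let $\delta=\min_i\delta_i$. In every interior quadratic game, scaled liability gives $W\ge\delta(2-\delta)W^*$. No regulation in the model of Section~\ref{sec:model}, backfire-proof or not, guarantees a larger fraction over these games.
\end{theorem}

The proof is also in Appendix~\ref{app:opt}. With two tiers and equal shares the fraction is $3/4$. The factor $\delta(2-\delta)$ is already forced by underinvestment in performance, which comes from sharing revenue. Under scaled liability, the harm externality adds nothing to this worst case.

\subsection{Some conclusions persist when firms may abstain.}\label{sec:abstain}

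In \cite{LKH25} a firm may abstain and receive zero. This option does not rescue any regulation excluded by Theorem~\ref{thm:char}, because our counterexamples can give every firm positive utility after every history (Remark~\ref{rem:test}). Next, subtracting the constant $\sum_{\ell\in L(i)}a_{k(i)}H_\ell(0)$ from \eqref{eq:rule} turns scaled liability into a subsidy with the same equilibrium. Zero investment then yields nonnegative utility, so no firm gains by abstaining. Finally, with two firms and quadratic costs we can allow the threat of abstention to bind.

\begin{proposition}\label{prop:abstain}
Consider two firms with positive definite quadratic costs. Either may abstain, leaving both with zero, and $D$ participates when indifferent. Suppose that (C1) and (C2) hold and that $P_D$ is a convex function of $x_D$ alone. In every pure subgame perfect equilibrium in which the product is sold, $x_G\ge x_G^A$ and $x_D\ge x_D^A$.
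\end{proposition}

The proof is in Appendix~\ref{app:char}. We do not claim sufficiency in general when participation constraints bind.

\section{Conclusion}

In this model, the form of a regulation determines whether it can backfire. A firm can safely be made to answer for what it adds and for what others later do with its model. Its incentive to add safety cannot safely depend on what it was handed. When marginal harm is convex, scaled liability gives the best guarantee available under this restriction. Applying it requires safety to be evaluated at each handoff.

Several questions remain. Conditions (C1)--(C3) are necessary in any class of games that contains ours, but our proof of sufficiency uses linear revenue and costs that depend only on a firm's own additions. A regulator who knows that costs lie in a narrow class may have more options. We have also left out discontinuous or unbounded penalties, rules that compare one domain with another, and mechanisms that ask firms to report their costs. It would be useful to know how far such instruments can improve on $\rho_n$.

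\appendix

\section{Game Solving}\label{app:solve}

Throughout the appendices, $\bar\theta$ bounds the floors and $\bar P$ bounds the absolute values of the penalties.

\begin{proof}[Proof of Proposition~\ref{prop:solve}]
By strict convexity, superlinearity and the maximum theorem, $y_i(x)$ is unique and continuous. Hence $u_i$ and $v_i$ are continuous. Also, $u_i$ is strictly concave and tends to $-\infty$. Downstream strategies do not depend on $y_i$, so firm $i$ chooses $y_i(x_i)$. Its utility is then \eqref{eq:reduced} plus a term fixed by the history. Without regulation, induction from the leaves shows that each firm plays $x_i^A$ after every history.

For existence we use set-valued backward induction, following Harris \cite{Harris85}. For a vector $\zeta$ of upstream contributions, let $E_i(\zeta)$ be the set of equilibrium outcomes $(x_i,\dn i)$ in the subtree of $i$. We show that $E_i$ has nonempty values, a closed graph and a bounded range.

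Assume this for the children $j$ of $i$. Put $F(\zeta,x)=\prod_jE_j(\zeta,x)$, which is a single point if $i$ is a leaf. Let $V(\zeta,x,z)$ denote \eqref{eq:reduced}. The function $\underline V(\zeta,x)=\min_{z\in F(\zeta,x)}V(\zeta,x,z)$ is lower semicontinuous. An outcome can be sustained exactly when it can be sustained by following each deviation with the continuation worst for $i$. So $(x,z)\in E_i(\zeta)$ if and only if
\[
x\ge\theta_i(\zeta),\qquad z\in F(\zeta,x),\qquad V(\zeta,x,z)\ge\sup_{t\ge0}\underline V(\zeta,\theta_i(\zeta)+t).
\]
The supremum is lower semicontinuous in $\zeta$, so the graph is closed. Since $V-u_i(x)$ is bounded on the graph of $F$, a maximizer of $V$ subject to the first two conditions exists, and it satisfies the third. Comparison with the action $\bar\theta$, which is always permitted, bounds $x$ uniformly in $\zeta$.
\end{proof}

\section{Helper Lemmas and Analysis}

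\subsection{Games that test a regulation}

\begin{lemma}\label{lem:test}
Fix a regulation and $\epsilon\in(0,1)$. Give each firm $i$ a nonempty compact interval $I_i\subset[0,\infty)$ and real numbers $m_i,w_i$. There is a game with the following properties.
\begin{enumerate}
\item[(a)] $x_i^A\in I_i$, and $x_i^A=\max I_i$ if $m_i=0$.
\item[(b)] In every equilibrium and after every permitted history, $x_i$ is within $\epsilon$ of the interval $J_i=\{\max(x,\theta_i(\up i)):x\in I_i\}$.
\item[(c)] In every equilibrium and after every permitted history, no deviation by $i$ to a point of $J_i$, followed by equilibrium play, raises
\[
\widetilde U_i=m_ix_i+\delta_i\sum_{j\text{ downstream of }i}w_jx_j-P_i
\]
by more than $\epsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $R=1+\max(\bar\theta,\max_i\max I_i)$. Choose $\Lambda$ so that $(\Lambda-|m_i|)\epsilon>2\bar P+R\sum_j|w_j|$ for all $i$. Define the strictly concave functions
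\[
\bar u_i(x)=m_ix-\Lambda\dist(x,I_i)-\frac{\epsilon}{R^2}(x-\max I_i)^2.
\]

\emph{The costs.} Fix a firm and drop its index. For positive constants $M,Y_0,\mu,\nu$, put
\begin{align*}
Y(x)&=Y_0+(w-r_\beta)x/r_\alpha,\\
\psi(y,x)&=\delta(r_\alpha y+r_\beta x)-\bar u(x)-M+\mu\Big(\sqrt{1+(y-Y(x))^2}-1\Big),\\
\phi(y,x)&=\max\{\psi(y,x),\ \nu(y^2+x^2)\}.
\end{align*}
Every term of $\psi$ is convex. The term $-\bar u$ is strictly convex on segments along which $x$ varies, and the last term is strictly convex on the remaining segments. So $\psi$ and $\phi$ are strictly convex. Clearly $\phi$ is continuous, nonnegative and superlinear.

Choose $M\ge1-\bar u(0)$. Then choose $Y_0$ so large that, for all $x\in[0,R]$,
\[
Y(x)\ge0\quad\text{and}\quad\psi(Y(x),x)=\delta(r_\alpha Y_0+wx)-\bar u(x)-M>0.
\]
Choose $\mu\le1/Y_0$, so that $\psi(0,0)\le0$ and hence $\phi(0,0)=0$. Finally, choose $\nu$ so small that $\phi=\psi$ at $(Y(x),x)$ for all $x\in[0,R]$.

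Since $\phi\ge\psi$, we have $u\le\bar u+M$ everywhere. For $x\in[0,R]$ this bound is attained, and only at $y=Y(x)$. Thus
\[
u(x)=\bar u(x)+M\quad\text{and}\quad v(x)=r_\alpha Y_0+wx\qquad(0\le x\le R).
\]

\emph{The properties.} Since $\Lambda>|m_i|$, the maximizer of $\bar u_i$ lies in $I_i$. It is $\max I_i$ when $m_i=0$. This proves (a).

We prove (b) by induction from the leaves. By the inductive hypothesis, downstream firms always choose contributions in $[0,R]$. Suppose that a permitted $x$ is more than $\epsilon$ from $J_i$, and let $x'$ be the nearest point of $J_i$. Moving from $x$ to $x'$ reduces $\dist(\cdot,I_i)$ by $|x-x'|$ and also reduces the distance to $\max I_i$. It therefore raises $u_i$ by at least $(\Lambda-|m_i|)\epsilon$. The other terms of \eqref{eq:reduced} change by at most $R\sum_j|w_j|+2\bar P$. So $x$ is not optimal.

For (c), note that the points of $J_i$ minimize $\dist(\cdot,I_i)$ among permitted actions, and that the quadratic term of $\bar u_i$ varies by at most $\epsilon$ on $[0,R]$. A deviation into $J_i$ that raised $\widetilde U_i$ by more than $\epsilon$ would therefore raise \eqref{eq:reduced}.
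\end{proof}

\begin{remark}\label{rem:test}
Taking $M$ large gives every firm positive equilibrium utility after every permitted history. Also, $\bar u_i$ does not depend on the revenue vectors. If $r_{i,\beta}$ is large and $\mu$ is small, then $\phi_i$ is increasing in both attributes. So Theorem~\ref{thm:char} also holds when costs are required to be increasing, provided that the regulation must work for all revenue vectors.
\end{remark}

\subsection{The scaling coefficients}

\begin{lemma}\label{lem:coef}
For each $n\ge1$, equation \eqref{eq:rec} has exactly one solution with $\rho_n\in(\frac14,1]$ and $0=a_0<\dots<a_n=1$. Moreover,
\[
\rho_n\ge1-(1-1/n)^2\qquad\text{and}\qquad\rho_n=\tfrac14+(1+o(1))\left(\tfrac{\pi}{4n}\right)^{2/3}.
\]
\end{lemma}

\begin{proof}
Let $\Gamma(a)=2a-a^2$ on $[0,1]$ and $\Gamma(a)=a$ for $a\ge1$. This is an increasing homeomorphism of $[0,\infty)$. Let $\Psi(\rho,a)=\rho+a^2/(\rho+a^2)$. It is strictly increasing in $a\ge0$. It is also strictly increasing in $\rho\ge\frac14$, because $\rho+a^2>a$ when $\rho>\frac14$.

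Define $a_0=0$ and $a_{k+1}=\Gamma^{-1}(\Psi(\rho,a_k))$. The sequence increases strictly in $k$, and $a_n$ is continuous and strictly increasing in $\rho$. At $\rho=\frac14$ the point $\frac12$ is fixed, so $a_n<\frac12$. At $\rho=1$ we have $a_n\ge a_1=1$. Hence exactly one $\rho\in(\frac14,1]$ gives $a_n=1$.

Now write $\rho=\rho_n$, $a=a_k$ and $a'=1-a_{k+1}$. Equation \eqref{eq:rec} says that $(\rho+a^2)(\rho+a'^2)=\rho$. Since $a+a'<1$, we have $aa'<\frac14<\rho$, and so
\[
1-\rho=a^2+a'^2+(aa')^2/\rho\le(a+a')^2.
\]
Thus $a_{k+1}-a_k\le1-\sqrt{1-\rho}$. Summing over $k$ gives the stated lower bound.

For the asymptotics, put $\omega=\rho-\frac14$ and $t_k=a_k-\frac12$. Subtracting $2a_k-a_k^2$ from \eqref{eq:rec} gives
\[
(a_{k+1}-a_k)(2-a_k-a_{k+1})=\frac{(\omega+t_k^2)^2}{\rho+a_k^2}.
\]
The left sides sum to $1$ and each right side is at least $\omega^2/2$. Hence $\omega\to0$. Fix a small $\eta>0$, and take $n$ so large that $\omega\le\eta^2$. A step that starts at $|t_k|>\eta$ has length at least $\eta^4/4$, so there are $O_\eta(1)$ such steps. Every other step has length $(2+O(\eta))(\omega+t_k^2)^2$, and the integral of $(\omega+t^2)^{-2}$ across it is $2+O(\eta)$. Because the step map is increasing, these other steps cover $[-\eta/2,\eta/2]$. Their integrals therefore sum to $\pi/(2\omega^{3/2})+O_\eta(1)$. It follows that $n=(1+O(\eta))\pi/(4\omega^{3/2})+O_\eta(1)$. Let $n\to\infty$ and then $\eta\to0$.
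\end{proof}

From now on write $\lambda_k=a_k^2/(\rho_n+a_k^2)$. Then $\lambda_k\le a_k$, and \eqref{eq:rec} becomes
\begin{equation}\label{eq:rec2}
2a_{k+1}-\lambda_k=\rho_n+a_{k+1}^2.
\end{equation}

\subsection{An inequality along one path}

\begin{lemma}\label{lem:path}
Let $h$ be a convex marginal harm function and let $B(z)=\int_0^zh$. Let $0=z_0\le z_1\le\dots\le z_n$. Put $q_k=z_k/a_k$ for $k\ge1$, and $q=\max_kq_k$. Then
\[
B(z_n)-\sum_{k=1}^nh(q_k)(z_k-z_{k-1})\ \ge\ \rho_n\big(B(q)-qh(q)\big).
\]
\end{lemma}

\begin{proof}
Let $A_m=\sum_{k\le m}q_k(z_k-z_{k-1})$, with $A_0=q_0=0$. We first show that
\begin{equation}\label{eq:quad}
A_m\ge\tfrac12(\rho_n+a_m^2)q_m^2,\qquad\text{that is,}\qquad A_m-\tfrac12z_m^2\ge\tfrac12\rho_nq_m^2.
\end{equation}
If this holds for $m-1$, then
\[
A_m\ge a_mq_m^2-a_{m-1}q_{m-1}q_m+\tfrac12(\rho_n+a_{m-1}^2)q_{m-1}^2\ge\big(a_m-\tfrac12\lambda_{m-1}\big)q_m^2,
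\]
where the last step minimizes over $q_{m-1}$. Now apply \eqref{eq:rec2}.

The inequality in the lemma can be written as
\[
\sum_k\int_{z_{k-1}}^{z_k}\big(h(s)-h(q_k)\big)\,ds\ \ge\ \rho_n\int_0^q\big(h(s)-h(q)\big)\,ds.
\]
All integrands are nonnegative, since $z_k\le q_k$. A continuous convex function that decreases to zero is a mixture $h(s)=\int(t-s)_+\,d\mu(t)$, where $\mu\ge0$ is its second derivative. By Tonelli's theorem it suffices to treat $h(s)=(t-s)_+$.

Let $t'=\min(q,t)$. The right side is then $\rho_nt'^2/2$. Let $m\ge1$ be the first index with $q_m\ge t'$. Then $z_{m-1}\le a_mt'\le z_m$ and $\min(q_m,t)=t'$. On the left side, drop the terms with $k>m$ and stop the $m$th integral at $a_mt'$. The remaining integrands are $q_k-s$ for $k<m$ and $t'-s$ for $k=m$. Their total is $A_m-z_m^2/2$, evaluated with $z_m$ replaced by $a_mt'$. By \eqref{eq:quad}, this is at least $\rho_nt'^2/2$.
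\end{proof}

\section{Proving the Characterization}\label{app:char}

\subsection{Sufficiency}

Assume (C1)--(C3), and work from the leaves to the root. Suppose that the firms downstream of $i$ play a fixed vector $\dn i^*$ after every permitted history. By (C3), the objective \eqref{eq:reduced} equals
\begin{equation}\label{eq:online}
u_i(x_i)-P_i(b_{\uparrow i},x_i,\dn i^*)
\end{equation}
plus a term that does not depend on $x_i$. By (C1), the constraint is $x_i\ge b_i$. So one maximizer $x_i^*$ is optimal after every permitted history, and this defines an equilibrium.

If $x_i^*<x_i^A$, then $x_i^A$ is permitted, has strictly higher $u_i$, and by (C2) carries no higher penalty. This is impossible, so $x_i^*\ge x_i^A$. If $P_i$ is convex in $x_i$, then \eqref{eq:online} is strictly concave, and the same induction gives uniqueness. \qed

\subsection{Necessity}

We use Lemma~\ref{lem:test}, and (a)--(c) below refer to its parts. All parameters $m$ and $w$ are zero unless specified. To \emph{pin} a firm at $z$ is to give it the interval $\{z\}$. We only pin firms at levels that meet their floors after all permitted histories. A pinned firm therefore adds exactly $z$ without regulation. With regulation it adds within $\epsilon$ of $z$ after every permitted history.

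In each step, one firm $i$ with constant floor $b_i$ receives an interval $I_i=[s,t]$, where $b_i\le s<t$. Then $x_i^A=t$, and the regulated $x_i$ is within $\epsilon$ of $[s,t]$. We choose $\epsilon$ last. The symbol $o(1)$ denotes an error that vanishes as $\epsilon\to0$, uniformly over equilibria and over actions of $i$ in $[b_i,t+1]$. This uniformity comes from uniform continuity of floors and penalties on compact sets.

\medskip
\textbf{Step 1: If (C1) fails, the regulation backfires.} Choose a firm $j$, as close to the root as possible, whose floor is not constant on permitted histories. Its ancestors have constant floors, so its permitted histories form an orthant. By changing one coordinate at a time, we find an ancestor $i$ and permitted values for the other ancestors such that $f(x_i)=\theta_j(\up j)$ satisfies $f(s)\ne f(t)$ for some $b_i\le s<t$. If $f(s)>f(t)$, replace $s$ by a maximizer of $f$ on $[s,t]$.

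Choose $d\in(0,t-s)$ and $\Delta\in(0,d/2]$ so that, on $[t-d,t+d]$, the difference $f-f(s)$ has constant sign and magnitude at least $\Delta$. Pin the other ancestors of $j$ at their chosen values, and pin all remaining firms except $i$ and $j$ at $\bar\theta$. Give $j$ the interval $\{\xi\}$, and take $\delta_i|w_j|\Delta=2\bar P+2$. The point $\xi$ and the sign of $w_j$ are specified below. By (b), firm $j$ responds to $x_i$ with
\[
x_j=\max(\xi,f(x_i))+o(1).
\]

\emph{Case $f(s)<f(t)$.} Take $\xi=f(s)$ and $w_j<0$. Playing $s$ leads to $x_j=\xi+o(1)$. Suppose that an equilibrium has $x_i\ge t-d$ or $x_j\ge\xi+\Delta$. In either event $x_j\ge\xi+\Delta-o(1)$. A deviation to $s$ then raises $\widetilde U_i$ by at least $2-o(1)$, contrary to (c).

\emph{Case $f(s)>f(t)$.} Take $\xi=f(s)-\Delta\ge0$ and $w_j>0$. Playing $s$ leads to $x_j=\xi+\Delta+o(1)$. If an equilibrium has $x_i\ge t-d$, then $x_j=\xi+o(1)$, and a deviation to $s$ again gains at least $2-o(1)$. Moreover, $x_j\le\xi+\Delta+o(1)$ in every equilibrium, because $s$ maximizes $f$ on $[s,t]$.

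In both cases every equilibrium has $x_i<x_i^A-d$ and $x_j\le x_j^A+d/2+o(1)$. Every product in $L(j)$ loses at least $d/2-o(1)$ in safety.

\medskip
\textbf{Step 2: If (C1) holds and (C2) fails, the regulation backfires.} There are a firm $i$, points $b_i\le s<t$, and permitted contributions $z$ of the other firms with $P_i(s,z)<P_i(t,z)$. Choose $d\in(0,t-s)$ and $\Delta>0$ with $P_i(x,z)\ge P_i(s,z)+\Delta$ whenever $|x-t|\le d$. Pin the other firms at $z$. If $x_i\ge t-d$, a deviation to $s$ raises $\widetilde U_i=-P_i$ by at least $\Delta-o(1)$, contrary to (c). So every product in $L(i)$ loses at least $d-o(1)$.

\medskip
\textbf{Step 3: If (C1) holds and (C3) fails, the regulation backfires.} Let (C3) fail for firm $j$. By changing one upstream coordinate at a time, we find an ancestor $i$ and permitted values for all other firms with the following property. If $p(x_i,x_j)$ denotes $P_j$ at those values, then $p(x_i,\cdot)-p(x_i',\cdot)$ is nonconstant on $[b_j,\infty)$ for some $x_i,x_i'\ge b_i$. Pin the other firms at those values.

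We claim that there are $b_i<s<t$ and $\xi>b_j$ such that $p$ is differentiable at $(s,\xi)$ and at $(t,\xi)$, with $\partial_2p(s,\xi)\ne\partial_2p(t,\xi)$. Call $s>b_i$ \emph{good} if $p$ is differentiable at $(s,\xi)$ for almost every $\xi$. By the theorems of Rademacher and Fubini, almost every $s$ is good. If the claim failed, then for all good $s,t$ the locally Lipschitz function $p(s,\cdot)-p(t,\cdot)$ would have derivative zero almost everywhere, and would be constant. By continuity this would hold for all $s,t\ge b_i$, a contradiction.

Write
\[
\partial_2p(s,\xi)=m-\sigma\chi,\qquad\partial_2p(t,\xi)=m+\sigma\chi,\qquad\chi>0,\quad\sigma\in\{-1,1\}.
\]
Around each of the two points, take the rectangle of half-width $3d$ in $x_i$ and $2d$ in $x_j$. For small $d>0$, these rectangles are disjoint and permitted, and on each of them $p$ differs from its linear approximation by at most $\chi d/8$. Set
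\[
I_j=[\xi-d,\xi+d],\qquad m_j=m,\qquad w_j=\sigma\,\frac{2\bar P+2}{\delta_id}.
\]

After $x_i=s$, the quantity $\widetilde U_j$ equals a constant plus $\sigma\chi(x_j-\xi)$, up to an error of $\chi d/8+o(1)$. Apply (c) to the deviation $\xi+\sigma d$. This gives $\sigma(x_j-\xi)\ge3d/4-o(1)\ge d/2$.

After any $x_i\le t+1$ with $|x_i-t|\le3d$, the same approximation holds with slope $-\sigma\chi$, and with a constant that depends only on $x_i$. The deviation $\xi-\sigma d$ now gives $\sigma(x_j-\xi)\le-d/2$.

If an equilibrium had $x_i\ge t-3d$, a deviation to $s$ would therefore raise $\widetilde U_i$ by at least $\delta_i|w_j|d-2\bar P=2$, contrary to (c). So $x_i<x_i^A-3d$. By (a) and (b), $x_j\le x_j^A+2d+\epsilon$. Every product in $L(j)$ loses at least $d-o(1)$. This completes the proof of Theorem~\ref{thm:char}. \qed

\subsection{Consequences}

\begin{proof}[Proof of Corollary~\ref{cor:product}]
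Let $j\ne G$. Its level floor vanishes when $x_G$ is large, so $b_j=0$ by (C1). Fix $x\ge b$. Let $F(t)$ be the penalty of $j$ after every $\beta_\ell$ with $\ell\in L(j)$ is raised by $t\ge0$. Raising $x_G$ and raising $x_j$ both have this effect. So (C3) gives $F(t+c)-F(t)=F(c)-F(0)$ for all $t,c\ge0$. Hence $F(mc)-F(0)=m(F(c)-F(0))$ for all integers $m\ge1$. Since $F$ is bounded, it is constant. Thus $P_j$ does not depend on $x_j$, and induction from the leaves gives $x_j=x_j^A$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mutual}]
Each firm $j$ chooses $x_j=x_j^A+\epsilon$. For small $\epsilon$ its performance stays positive, so its investment changes by $\epsilon(-c_{j,\alpha\beta}/c_{j,\alpha\alpha},1)$, in terms of the entries of $C_j$. This raises the revenue of each product $\ell\in L(j)$ by
\[
\epsilon\big(r_{\ell,\beta}-r_{\ell,\alpha}c_{j,\alpha\beta}/c_{j,\alpha\alpha}\big).
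\]
The bracket is positive, because the second entry of $C_j^{-1}r_\ell$ is positive. Every firm shares a product with another firm, so it gains a positive multiple of $\epsilon$ from the others' changes. Its own change costs it only $O(\epsilon^2)$, since it starts from an interior optimum.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:abstain}]
If $D$ participates, its optimal investment is unique, does not depend on $g_G$, and has $x_D\ge x_D^A$. It participates exactly when $r^Tg_G$ reaches some threshold.

Suppose that the product is sold after $G$ chooses $g=(y,x)$ with $x<x_G^A$. Let $g^A$ be the unregulated investment of $G$, and let $t=\max(1,r^Tg/r^Tg^A)$. The investment $tg^A$ has more safety than $g$ and at least as much revenue. So it is permitted, keeps $D$ in the market, and does not raise $P_G$.

If $t=1$, it is strictly better for $G$, since $g^A$ uniquely maximizes $\delta_Gr^Tg-\phi_G(g)$. If $t>1$, then $g/t\ne g^A$ has the same revenue as $g^A$ and must cost strictly more. By homogeneity, $g$ costs strictly more than $tg^A$, and the two have equal revenue. In both cases $G$ has a profitable deviation.
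\end{proof}

\section{Proving the Optimality Results}\label{app:opt}

\subsection{The guarantee of scaled liability}

\begin{proof}[Proof of Theorem~\ref{thm:opt}(a)]
The penalty \eqref{eq:rule} is bounded, Lipschitz and independent of $\up i$. It is differentiable, convex and nonincreasing in $x_i$. By Theorem~\ref{thm:char}, the rule is backfire-proof and the equilibrium is unique. At this equilibrium define
\[
q_{i\ell}=\frac{z_{i\ell}}{a_{k(i)}},\qquad p_i=\sum_{\ell\in L(i)}h_\ell(q_{i\ell}),\qquad q_\ell=\max_{i:\,\ell\in L(i)}q_{i\ell},\qquad T=\sum_\ell\big(B_\ell(q_\ell)-q_\ell h_\ell(q_\ell)\big).
\]
Note that $p_i\ge0$ and $T\ge0$. The derivative of $P_i$ in $x_i$ is $-p_i$. By the first-order condition for a concave problem, $g_i$ maximizes $\delta_ir_i^Tg-\phi_i(g)+p_ix$ over $g=(y,x)\ge0$.

Each $B_\ell$ lies below its tangent at $q_\ell$, and $h_\ell(q_\ell)\le h_\ell(q_{i\ell})$. So for any contributions $x'\ge0$, with final safety levels $\beta'_\ell$,
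\begin{equation}\label{eq:dual}
\sum_\ell B_\ell(\beta'_\ell)\le T+\sum_ip_ix_i'.
\end{equation}
At the equilibrium, apply Lemma~\ref{lem:path} to each path, with $z_k$ the safety added by its lowest $k$ firms. Summing over paths gives
\begin{equation}\label{eq:primal}
\sum_\ell B_\ell(\beta_\ell)\ge\rho_nT+\sum_ip_ix_i.
\end{equation}
Let $s_i=p_ix_i-c_i(x_i)=\max_{x\ge0}(p_ix-c_i(x))$. Taking $x=x_i^A$ shows that $s_i\ge0$. By \eqref{eq:dual}, $N^*\le T+\sum_is_i$. By \eqref{eq:primal}, $N\ge\rho_nT+\sum_is_i\ge\rho_nN^*$.
\end{proof}

\subsection{No backfire-proof regulation guarantees more}

\begin{proof}[Proof of Theorem~\ref{thm:opt}(b)]
Fix a backfire-proof regulation and $\rho>\rho_n$. Suppose that every game with $N^*>0$ has an equilibrium with $N\ge\rho N^*$. We assign costs one tier at a time, starting from the leaves, and reach a contradiction.

\emph{A family of costs.} Put $\kappa_i=\sum_{\ell\in L(i)}\kappa_\ell$, $K=\sum_\ell\kappa_\ell$ and $h_i^0=\sum_{\ell\in L(i)}h_\ell(0)>0$. For $\tau>0$, say that firm $i$ has \emph{type} $t_i\ge0$ if
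\[
\phi_i(y,x)=y^2+(\delta_ir_{i,\beta}+h_i^0-\tau\kappa_it_i)x+\tau\kappa_ix^2.
\]
For bounded types and small $\tau$ this is a valid cost, with $x_i^A=0$ and $c_i(x)=(h_i^0-\tau\kappa_it_i)x+\tau\kappa_ix^2$. Writing $x_i=\tau X_i$, we obtain
\begin{equation}\label{eq:scaled}
\frac{N}{\tau^2}=\sum_i\kappa_i(t_iX_i-\tau X_i^2)-\sum_\ell\kappa_\ell f_{\ell,\tau}(\beta_\ell/\tau),\qquad f_{\ell,\tau}(Z)=\frac{h_\ell(0)\tau Z-B_\ell(\tau Z)}{\kappa_\ell\tau^2}.
\end{equation}
Each $f_{\ell,\tau}$ is convex and nondecreasing, and vanishes at zero. It converges to $Z^2/2$, locally uniformly, as $\tau\to0$.

\emph{Assigning types.} Take a sequence $\tau\to0$. At stage $k=1,\dots,n$ we have a number $e_k>0$, beginning with $e_1=1$. For each $\tau$, give each firm of height $k$ a type within $\tau$ of $e_k$ for which \eqref{eq:online} has a unique maximizer on $[b_i,\infty)$. Such a type exists. Indeed, the maximum of \eqref{eq:online} is convex in the type, so it is differentiable outside a countable set, and differentiability forces the maximizer to be unique.

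By (C1) and (C3), the firms of height at most $k$ now play these maximizers in every equilibrium, \emph{whatever the costs of the firms above them}. Let $Z_{\ell,k}$ be the sum of the $X_i$ over the lowest $k$ firms on the path to $\ell$.

Consider the game in which all higher firms have type $0$. Taking $X_i=e_k$ at height $k$ and $X_i=0$ elsewhere shows that $N^*/\tau^2\ge Ke_k^2/2-o(1)>0$. Contributions by firms of type $0$ can only lower \eqref{eq:scaled}. Our supposition therefore gives
\begin{equation}\label{eq:stage}
\sum_{i:\,k(i)\le k}\kappa_it_iX_i-\sum_\ell\kappa_\ell f_{\ell,\tau}(Z_{\ell,k})\ \ge\ \rho Ke_k^2/2-o(1).
\end{equation}

This keeps the $Z_{\ell,k}$ bounded. To see why, let $\bar t$ bound the types assigned so far. The first sum in \eqref{eq:stage} is at most $\bar t\sum_\ell\kappa_\ell Z_{\ell,k}$. For small $\tau$, convexity and convergence at the point $2\bar t+4$ give $f_{\ell,\tau}(Z)\ge(\bar t+1)(Z-2\bar t-4)$ for all $Z\ge0$. So the left side of \eqref{eq:stage} is at most a constant minus $\sum_\ell\kappa_\ell Z_{\ell,k}$.

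Pass to a subsequence along which all the $X_i$ of height at most $k$ converge. Define
\[
Z_0=0,\qquad Z_k=\lim\frac1K\sum_\ell\kappa_\ell Z_{\ell,k},\qquad A_k=\sum_{m=1}^ke_m(Z_m-Z_{m-1}).
\]
The sets $L(i)$ within one tier partition the leaves, so the first sum in \eqref{eq:stage} tends to $KA_k$. By Jensen's inequality,
\begin{equation}\label{eq:limit}
A_k-Z_k^2/2\ge\rho e_k^2/2.
\end{equation}
In particular, $A_k>0$ and $Z_k>0$. If $k<n$, continue with $e_{k+1}=2A_k/Z_k$.

\emph{The contradiction.} Let $S_0=0$ and $S_k=Z_k^2/(2A_k)$. Fix $0\le k<n$, and write $e=e_{k+1}$ and $a=Z_{k+1}/e$. The choice of $e$ gives $eZ_k=2A_k=e^2S_k$, which also holds for $k=0$. Hence $A_{k+1}=e^2(2a-S_k)/2$. Using \eqref{eq:limit} at stage $k+1$, we get
\[
2a-a^2\ge\rho+S_k,\qquad S_{k+1}=\frac{a^2}{2a-S_k}.
\]
Suppose that $S_k\ge\lambda_k$, as is true for $k=0$. Since $\rho>\rho_n$,
\begin{equation}\label{eq:strict}
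2a-a^2>\rho_n+\lambda_k=2a_{k+1}-a_{k+1}^2,
\end{equation}
and so $a>a_{k+1}>\lambda_k$. The function $t^2/(2t-\lambda_k)$ increases for $t>\lambda_k$. Together with \eqref{eq:rec2}, this gives
\[
S_{k+1}\ge\frac{a^2}{2a-\lambda_k}\ge\frac{a_{k+1}^2}{2a_{k+1}-\lambda_k}=\lambda_{k+1}.
\]
By induction, \eqref{eq:strict} holds for $k=n-1$. There it says that $2a-a^2>1$, which is impossible.
\end{proof}

\subsection{Total welfare}

\begin{proof}[Proof of Theorem~\ref{thm:welfare}]
Keep the notation from the proof of Theorem~\ref{thm:opt}(a). For $g=(y,x)$, put
\[
V_i(g)=r_i^Tg+p_ix-g^TC_ig,\qquad\Pi_i=\max_{g\ge0}V_i(g).
\]
The point $C_i^{-1}r_i/2$ is nonnegative and $p_i\ge0$. Hence $\Pi_i\ge r_i^TC_i^{-1}r_i/4$.

The equilibrium investment $g_i$ maximizes the concave quadratic $V_i(g)-(1-\delta_i)r_i^Tg$ over the quadrant. So for every $g\ge0$,
\begin{align*}
V_i(g)-V_i(g_i)&\le(1-\delta_i)r_i^T(g-g_i)-(g-g_i)^TC_i(g-g_i)\\
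&\le(1-\delta_i)^2\,r_i^TC_i^{-1}r_i/4\ \le\ (1-\delta_i)^2\,\Pi_i.
\end{align*}
Thus $V_i(g_i)\ge\delta_i(2-\delta_i)\Pi_i$. Inequalities \eqref{eq:dual} and \eqref{eq:primal} now give
\[
W^*\le T+\sum_i\Pi_i,\qquad W\ge\rho_nT+\delta(2-\delta)\sum_i\Pi_i.
\]
The shares along a path sum to one, so $\delta\le1/n$. By Lemma~\ref{lem:coef}, $\delta(2-\delta)\le1-(1-1/n)^2\le\rho_n$. This proves the guarantee.

For the matching bound, fix any regulation. Give a firm $i$ with share $\delta$ the matrix $C_i=\operatorname{diag}(c,1)$, and give every other firm the identity matrix. This game is interior quadratic. By Proposition~\ref{prop:solve}, every equilibrium has $y_i=\delta r_{i,\alpha}/(2c)$. This investment contributes $\delta(2-\delta)r_{i,\alpha}^2/(4c)$ to $W$. The rest of $W$ is bounded above independently of $c$, while $W^*\ge r_{i,\alpha}^2/(4c)$. Letting $c\to0$ completes the proof.
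\end{proof}

\end{document}
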